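\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathop{\mathbb{E}}\nolimits}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\win}{\mathrm{win}}
\newcommand{\eps}{\epsilon}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\bi}{\boldsymbol{i}}
\newcommand{\bb}{\boldsymbol{b}}

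\title{Distinguishing any two quantum spectra\\ with a nearly optimal number of copies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mixed state has either spectrum $\alpha$ or spectrum $\beta$, and its eigenvectors are unknown. How many copies does it take to tell which?
We answer this for every pair of spectra, up to a polylogarithmic factor, when entangled measurements are allowed.
We define a number $N(\alpha,\beta)$ by an explicit integral over the upper half-plane, and we show that $O(N)$ copies suffice and $N/\mathrm{polylog}(N)$ are necessary.
There is no assumption on the sizes, gaps or multiplicities of the eigenvalues, and no dependence on the dimension.
The upper bound estimates the characteristic polynomial of the state. The lower bound moves from $\alpha$ to $\beta$ through spectra with complex entries.

When all eigenvalues are at most $n^{-1/2-\gamma}$ for a fixed $\gamma>0$, we also determine the optimal success probability with $n$ copies up to an additive $o(1)$.
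As a consequence, two spectra with entries $O(1/d)$ whose first $k-1$ moments agree, and whose $k$-th moments differ by $\Theta(d^{1-k})$, take $\Theta(d^{2-2/k})$ copies to distinguish, for every fixed $k$.
This proves a conjecture of Pelecanos, Tan, Tang, and Wright, and gives its leading constant.
\end{abstract}

\section{Introduction}

We study the simplest hypothesis test about the eigenvalues of a mixed state.
A \emph{spectrum} is a finite list of nonnegative numbers with sum one, where order and zero entries are ignored. Fix two distinct spectra $\alpha$ and $\beta$.
In the \emph{$\alpha$-versus-$\beta$ spectrum distinguishing game} of Pelecanos, Tan, Tang, and Wright~\cite{PTTW25}, a fair coin picks one of them, and $\rho$ is given that spectrum and Haar random eigenvectors. The player measures $\rho^{\otimes n}$ and guesses the coin.
Let $\win(n)$ be the best possible success probability, and let $n^*(\alpha,\beta)$ be the least $n$ with $\win(n)\ge 2/3$.
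Any algorithm for a unitarily invariant property wins this game for each pair that the property separates.

For two distributions with known labels, the number of samples needed is the inverse squared Hellinger distance. We give a quantity that plays this role for spectra.

\begin{definition}[Signal, noise, and energy]\label{def:N}
Set $\xi(s)=\#\{i:\beta_i>s\}-\#\{i:\alpha_i>s\}$ for $s>0$, and $\xi(s)=0$ otherwise. The \emph{signal} and the \emph{noise} at a point $z$ of the upper half-plane $\HH$ are
\[
\phi(z)=\int\frac{\xi(s)}{|z-s|^2}\,ds,\qquad
h(z)=\sum_i\frac{\alpha_i}{|z-\alpha_i|^2}+\sum_i\frac{\beta_i}{|z-\beta_i|^2}.
\]
With $dA$ denoting area, the \emph{energy} $\mathcal E(n)$ and the number $N(\alpha,\beta)$ are
\[
\mathcal E(n)=\int_{\{z\in\HH\,:\,h(z)<n\}}\phi(z)^2\,dA(z),\qquad
N(\alpha,\beta)=\inf\{n>0:\mathcal E(n)\ge1\}.
\]
\end{definition}

The number $N$ is finite, since $\phi(t+i\eta)\sim\pi\xi(t)/\eta$ as $\eta\to0$ wherever $\xi$ is continuous and nonzero. Our main result is the following.

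\begin{theorem}[Main result]\label{thm:main}
For every pair of distinct spectra, with $N=N(\alpha,\beta)$ and universal implied constants,
\[
\Omega\Big(\frac{N}{\log^{100}(N+2)}\Big)\le n^*(\alpha,\beta)\le O(N).
\]
\end{theorem}

Informally, the point $z=t+i\eta$ inspects the eigenvalues near $t$ at resolution $\eta$, and $h(z)$ is the number of copies that this costs.
If an isolated eigenvalue $a$ moves by $\delta$, the signal is about $\delta/|z-a|^2$ outside a disc of radius about $\sqrt{a/n}$. This gives the classical answer $a/\delta^2$.
If all eigenvalues are far below $1/\sqrt n$, one disc of radius about $1/\sqrt n$ hides them all, and only the moments $p_k(\alpha)=\sum_i\alpha_i^k$ can be seen.
A general spectrum has isolated eigenvalues, clusters and continuous stretches on many scales, and polynomially many locations may each carry a little evidence. The theorem covers all such pairs as they are given, without perturbing or randomizing either spectrum.
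We have not tried to optimize the exponent $100$.

\paragraph{Sharp thresholds.}
In the case of a single disc we can be exact. Let $\Phi$ be the standard normal distribution function.

\begin{theorem}[Optimal success probability]\label{thm:sharp}
Fix $\gamma>0$. Uniformly over spectra $\alpha,\beta$ with all entries at most $n^{-1/2-\gamma}$, as $n\to\infty$,
\[
\win(n)=\Phi(\Delta/2)+o(1),\qquad\text{where}\quad
\Delta^2=\sum_{k\ge2}\frac{n^k}{k}\big(p_k(\beta)-p_k(\alpha)\big)^2 .
\]
\end{theorem}

On the basis of simulations, \cite{PTTW25} conjectured that matching $k-1$ moments leads to a copy complexity of $\Theta(d^{2-2/k})$. This follows from Theorem~\ref{thm:sharp}.

\begin{corollary}[Matching moments]\label{cor:conj}
Fix an integer $k\ge2$ and reals $\mu,t>0$. Suppose that $\alpha,\beta$ have entries $O(1/d)$, that $p_j(\alpha)=p_j(\beta)$ for $j<k$, and that $|p_k(\alpha)-p_k(\beta)|=\mu d^{1-k}$. If $d\to\infty$ and $n\sim t\,d^{2-2/k}$, then
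\[
\win(n)\to\Phi\Big(\frac{\mu\, t^{k/2}}{2\sqrt k}\Big).
\]
In particular, $n^*(\alpha,\beta)=\Theta(d^{2-2/k})$.
\end{corollary}

For the three pairs simulated in~\cite{PTTW25}, success probability $0.7$ therefore takes asymptotically about $1.483\,d$, $2.363\,d^{4/3}$, and $2.897\,d^{3/2}$ copies. The first formula gives $71.2$ at $d=48$, where they report $71$. Their values for the other two pairs are still below the limit at the dimensions they tried.

\paragraph{Related work.}
The worst-case cost of spectrum estimation with entangled measurements is now known.
The upper bound of Bakshi, Singh, and Tan~\cite{BST26}, which improves on~\cite{PSTW26}, matches the lower bound of Wang~\cite{Wan26}. Nearly quadratic lower bounds were also proved by Fanizza, O'Donnell, and Wadhwa~\cite{FOW26} and by Lee and Jo~\cite{LJ26}.
These lower bounds use specially designed distributions over spectra. Indeed, \cite{FOW26} point to the fixed pairs of~\cite{PTTW25} as the natural hard instances, and note that it is unclear how to prove them indistinguishable.
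For fixed pairs, the tight bounds that we know of concern special families in which one spectrum is flat or nearly so~\cite{CHW07,OW15,AISW20}.

\paragraph{Classical analogues.}
For unlabeled distributions, Valiant~\cite{Val08} showed that approximately matching moments imply indistinguishability when no element is too likely. Han, Jiao, and Weissman~\cite{HJW18} introduced local moment matching, which works with moments inside each of many buckets.
Our lower bound is a converse to local moment matching in the quantum setting. The new feature is that the width of a bucket depends on the eigenvalues inside it, and so the buckets must be built separately for each pair.

\paragraph{Organization of the paper.}
Section~\ref{sec:overview} is an overview, and Section~\ref{sec:prelim} has preliminaries. Section~\ref{sec:upper} proves the upper bound. The lower bound has three components.
\begin{itemize}
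\item[$\circ$] Section~\ref{sec:insert} shows that a crowd of real eigenvalues hides a few complex ones.
\item[$\circ$] Section~\ref{sec:local} compares two spectra inside one bucket.
\item[$\circ$] Section~\ref{sec:lower} constructs the buckets and combines them.
\end{itemize}
Section~\ref{sec:sharp} proves Theorem~\ref{thm:sharp} and Corollary~\ref{cor:conj}.

\section{Technical overview}\label{sec:overview}

\subsection{Estimating the characteristic polynomial}
After Poissonization, $\det(z-\rho)$ has an unbiased estimator whose relative variance is $O(h(z)/n)$ wherever $h(z)\ll n$. The argument of the ratio of the two candidate polynomials is $\phi(z)\im z$.
We show that the covariance of the estimator's imaginary part is dominated by the Green's function of $\HH$. Hardy's inequality then lets us add up the evidence from all $z$ at no loss.

\subsection{Complex eigenvalues}
Suppose that two spectra have the same first $K\approx\log n$ moments. We would like to swap their entries one at a time, but each swap disturbs the moments. Real adjustments cannot always repair this, whereas $K$ \emph{complex} eigenvalues can.
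The outcome distribution then becomes a complex measure, and we need its total variation to stay bounded.
Our key lemma says that it does, provided the complex eigenvalues lie in a region crowded with real ones. Its proof uses the same estimator as the upper bound.

\subsection{Putting everything together}
We split the eigenvalues into buckets by a stopping rule. Small energy means that in bucket $j$ the smoothed local moments differ by some $\eps_j$, with $\sum_j\eps_j^2=O(1)$.
We first correct the moments of all buckets at once, in a way that lets the costs add in squares. We then sweep from left to right, replacing $\alpha$ by $\beta$ through moves that preserve moments exactly and cost almost nothing.

\subsection{Discussion}
We do not know whether the logarithms in Theorem~\ref{thm:main} are needed. We expect that $n^*=\Theta(N)$, but we have not proved it.
Our lower bounds also hold for unentangled measurements, but they need not be tight there, and a formula for that model remains open.

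\section{Preliminaries}\label{sec:prelim}

For a list $x\in\C^d$, write $p_k(x)$, $e_k(x)$, $s_\lambda(x)$ for the power sum, elementary and Schur polynomials; we use standard identities from~\cite{Mac95}. Applied to a matrix, these are evaluated at its eigenvalues.
Let $D_x(z)=\prod_i(z-x_i)$ and $V(x)=\prod_{i<j}(x_i-x_j)$. The list $x\cup y$ is the concatenation, $B(c,r)$ is a closed disc, and $\|\cdot\|$ is the $\ell_1$ norm of a complex measure. Random objects are usually bold.

\subsection{Poissonized weak Schur sampling}
An optimal measurement in the game is weak Schur sampling, which returns a Young diagram $\lambda\vdash n$ with probability $\dim(\lambda)s_\lambda(\alpha)$~\cite[Section 10]{PTTW25}. Put $H_\lambda=|\lambda|!/\dim\lambda$. For any complex list $x$, define
\[
P_x(\lambda)=e^{-p_1(x)}s_\lambda(x)/H_\lambda .
\]
This has total mass one, and it is a probability distribution when $x\ge0$. It is then a Schur measure~\cite{Oko01}, and we write $\E_x$, $\Var_x$, $\Cov_x$ for its moments.
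Using $\boldsymbol n\sim\mathrm{Poisson}(n)$ copies produces $P_{n\alpha}$ or $P_{n\beta}$, so
\begin{equation}\label{eq:poisson}
\E\win(\boldsymbol n)=\tfrac12+\tfrac14\|P_{n\alpha}-P_{n\beta}\| .
\end{equation}
Note that $\win$ is nondecreasing. We extend Definition~\ref{def:N} to all nonnegative lists. Multiplying both lists by $n$ replaces $\mathcal E(t)$ by $\mathcal E(nt)$.

Given diagrams $\mu,\nu$, the Littlewood--Richardson weights $c^\lambda_{\mu\nu}H_\mu H_\nu/H_\lambda$ form a probability distribution on $\lambda$, because $s_\lambda\mapsto1/H_\lambda$ is a ring homomorphism. This Markov kernel defines a commutative convolution with
\begin{equation}\label{eq:conv}
P_{x\cup y}=P_x*P_y,\qquad \|P*Q\|\le\|P\|\,\|Q\| .
\end{equation}

\begin{lemma}[Merging tiny entries]\label{lem:merge}
Let $x\ge0$ have sum $n$. Repeatedly replace two entries below $n^{-10}$ by their sum. The result $\tilde x$ has at most $n^{11}+1$ entries, and $\|P_x-P_{\tilde x}\|=O(n^{-9})$.
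\end{lemma}
\begin{proof}
For $u\ge0$, $P_u$ is the law of the RSK shape of a randomly ordered word with $\mathrm{Poisson}(u_i)$ copies of letter $i$~\cite{OW15}. Breaking ties at random gives a uniform permutation of length $\mathrm{Poisson}(p_1(u))$, and it has the same shape unless a letter repeats. So $P_u$ is within $O(p_2(u))$ of a law that depends only on $p_1(u)$. Apply this to the affected entries before and after merging, and use~\eqref{eq:conv}.
\end{proof}

\subsection{A Gaussian formula for variances}
For a function $T$ on diagrams that is bounded by a polynomial in $|\lambda|$, set $F_T(x)=\sum_\lambda T(\lambda)P_x(\lambda)$. We also view $F_T$ as an entire function of a matrix. Note that $\|P_x\|=\sup_{|T|\le1}|F_T(x)|$.

Let $\bG$ be a $d\times d$ matrix of independent standard complex Gaussians. The following identity is classical (see, e.g.,~\cite{FR09}):
\begin{equation}\label{eq:wick}
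\E\, s_\lambda(\bG A)\overline{s_\mu(\bG B)}=\mathbf 1[\lambda=\mu]\,H_\lambda\, s_\lambda(AB^\dagger).
\end{equation}
It follows from Wick's formula after writing $s_\lambda(M)=\tr(\Pi_\lambda M^{\otimes|\lambda|})/\dim\lambda$, where $\Pi_\lambda$ is the weak Schur projector.
The next lemma is a Poissonized form of the derivative expansions for variances used in~\cite{BOW19,BST26}.

\begin{lemma}[Gaussian formula]\label{lem:gauss}
Let $w\in[0,\infty)^d$, $W=\mathrm{diag}(w)$, and $\bM=W+\bG\sqrt W$. Then
$\E_w[T\,\overline{T'}]=\E[F_T(\bM)\overline{F_{T'}(\bM)}]$.
\end{lemma}
\begin{proof}
We have $e^{\tr M}F_T(M)=\sum_\lambda T(\lambda)s_\lambda(M)/H_\lambda$. Hence~\eqref{eq:wick} gives
\[
\E\big[e^{2\re\tr \bG\sqrt W-\tr W}F_T(\bG\sqrt W)\overline{F_{T'}(\bG\sqrt W)}\big]=\E_w[T\,\overline{T'}].
\]
The exponential factor is the density of $\bG+\sqrt W$ with respect to $\bG$.
\end{proof}

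If $\pi$ permutes a set $A\subseteq[d]$, let $\partial_\pi F_T$ be the mixed partial derivative of $F_T$ at $W$ in the entries $(i,\pi(i))$, $i\in A$. Write $w^A=\prod_{i\in A}w_i$. Monomials in $\bG$ are orthogonal, so Lemma~\ref{lem:gauss} gives
\begin{equation}\label{eq:bessel}
\sum_{A\ne\emptyset}\sum_\pi w^A\,|\partial_\pi F_T|^2\le\Var_w T .
\end{equation}

\subsection{An estimator for the characteristic polynomial}
Encode a diagram with at most $d$ rows by the numbers $\ell_j=\lambda_j+d-j$, and regard $T$ as a symmetric function of $\ell$. The formulas $s_\lambda(x)=\det(x_i^{\ell_j})/V(x)$ and $1/H_\lambda=V(\ell)/\prod_j\ell_j!$ give
\[
e^{p_1(x)}V(x)F_T(x)=\sum_{\ell\in\mathbb N^d}T(\ell)V(\ell)\prod_i\frac{x_i^{\ell_i}}{\ell_i!}.
\]
Apply this to $z\cup w$, where $z\in\C^m$ and $w\in\C^d$, and separate the first $m$ coordinates. We obtain
\begin{equation}\label{eq:insert}
F_T(z\cup w)\,V(z)\prod_{a}e^{z_a}D_w(z_a)=\sum_{k\in\mathbb N^m}z^k\,\E_w\big[T(k,\boldsymbol\ell)\,\bY_k\big],
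\qquad
\bY_k=V(k)\prod_a\frac{\prod_j(k_a-\boldsymbol\ell_j)}{k_a!}.
\end{equation}
Taking $T=1$ shows that $\bY(z)=\sum_k\bY_kz^k$ is an unbiased estimator:
\begin{equation}\label{eq:unbiased}
F_{\bY(z)}(M)=V(z)\prod_ae^{z_a}\det(z_a-M).
\end{equation}
For $m=1$, put $\bZ_w(z)=e^{-z}\bY(z)/D_w(z)$. In Lemma~\ref{lem:gauss} it corresponds to $\det(I-\bG B_z)$, where $B_z=\sqrt W(z-W)^{-1}$. So, for $w\ge0$, \eqref{eq:wick} gives
\begin{equation}\label{eq:cov}
\E_w\bZ_w(z)=1,\qquad \E_w(\bZ_w(z)-1)\overline{(\bZ_w(z')-1)}=\sum_{k\ge1}k!\,e_k(B_zB_{z'}^\dagger).
\end{equation}

\subsection{Prescribing power sums}

\begin{lemma}[Complex realization]\label{lem:realize}
If $A\ge1$ and $|t_k|\le Ar^k$ for $k\le m$, then some $z\in B(c,2Ar)^m$ has $p_k(z-c)=t_k$ for all $k\le m$.
\end{lemma}
\begin{proof}
Newton's identities determine $e_k(z-c)$, and they give $|e_k|\le(Ar)^k$ by induction. A monic polynomial with these coefficients has no root of modulus above $2Ar$.
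\end{proof}

\begin{lemma}[Balanced swapping]\label{lem:steinitz}
Let $u,v\in B(c,r)^d$ be real. The indices can be ordered so that the list $w_t$, obtained from $u$ by replacing $u_i$ with $v_i$ for the first $t$ indices, satisfies
\[
\Big|p_k(w_t-c)-(1-\tfrac td)p_k(u-c)-\tfrac td\, p_k(v-c)\Big|\le4Kr^k\qquad\text{for all }t\le d,\ k\le K .
\]
\end{lemma}
\begin{proof}
The Steinitz lemma~\cite{GS80} says that vectors of norm at most one with sum zero, in a $K$-dimensional real normed space, can be ordered so that all partial sums have norm at most $K$. Apply it in $\ell_\infty^K$ to the vectors $(((v_i-c)^k-(u_i-c)^k)/r^k)_{k\le K}$, centered and divided by $4$.
\end{proof}

\section{The distinguisher}\label{sec:upper}

Let $\eps$ be a small universal constant. Fix $N'>N(\alpha,\beta)$, and set $n=N'/\eps$, $x=n\alpha$, $y=n\beta$, padded to a common length. From now on $\xi,\phi,h$ refer to $x$ and $y$, and $\nu=\sum_ix_i\delta_{x_i}+\sum_iy_i\delta_{y_i}$.
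The set $U=\{z\in\HH:h(z)<\eps\}$ satisfies $\int_U\phi^2\ge1$.

Put $R=D_y/D_x$. Then $\log R(z)=\int\xi(s)(s-z)^{-1}ds$, and so
\begin{equation}\label{eq:theta}
\theta(z):=\im\log R(z)=\phi(z)\im z .
\end{equation}
Since $k!e_k\le p_1^k$ on nonnegative lists, \eqref{eq:cov} gives $\E_w|\bZ_w(z)-1|^2\le2\eps$ for $z\in U$ and $w\in\{x,y\}$. The following lemma controls the correlations. Its map $\omega$ is the one Biane used to describe free convolution with a semicircle~\cite{Bia97}. Gaussian free field covariances for Young diagrams appear in~\cite{BB14}.

\begin{lemma}[Covariance bound]\label{lem:gff}
Let $w\in\{x,y\}$, and let $f$ be real and bounded with compact support in $U$. Then
\[
\E_w\Big(\int f(z)\frac{\im\bZ_w(z)}{\im z}\,dA\Big)^2\le4\pi\eps\int f^2\,dA .
\]
\end{lemma}
\begin{proof}
Work on $U$ together with its mirror image, and let $\kappa(z,z')=\int\frac{d\nu(t)}{(z-t)(\bar z'-t)}$. Cauchy--Schwarz gives $|\kappa|<\eps$.
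Expanding $\kappa^k$ produces $k!\,e_k(B_zB_{z'}^\dagger)$ plus other positive semidefinite kernels. Also $k\eps^{k-1}\le1$. So the covariance in~\eqref{eq:cov} is dominated, as a kernel, by $\eps\mathcal K$, where $\mathcal K=-\log(1-\kappa/\eps)$.

Define $\omega(z)=z+\eps^{-1}\int\frac{d\nu(t)}{z-t}$. Then
\[
\omega(z)-\omega(\bar z')=(z-\bar z')(1-\kappa(z,z')/\eps).
\]
It follows that $\omega$ maps $U$ injectively into $\HH$. Since $\bZ_w(\bar z)=\overline{\bZ_w(z)}$, the covariance of $\im\bZ_w$ is dominated by
\[
\frac\eps2\re\big[\mathcal K(z,z')-\mathcal K(z,\bar z')\big]=\frac\eps2\big[\mathcal G(z,z')-\mathcal G(\omega(z),\omega(z'))\big],
\qquad \mathcal G(z,z')=\log\Big|\frac{z-\bar z'}{z-z'}\Big| .
\]
The kernel $\mathcal G$ is $2\pi$ times the Green's function of $\HH$. It is positive semidefinite, so we may drop the second term.
Hardy's inequality states that $\int v^2/(\im z)^2\le4\int|\nabla v|^2$ for $v\in C_c^\infty(\HH)$. By duality, the quadratic form of $\mathcal G$ at $f/\im z$ is at most $8\pi\int f^2$.
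\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
The player computes $\bZ_x=R\,\bZ_y$. There are two cases.

Suppose that $|R(z)-1|\ge1/2$ for some $z\in U$. Then $\max(1,|R(z)|)\le3|R(z)-1|$. The player checks whether $\bZ_x(z)$ is closer to $1$ or to $R(z)$, and errs with probability $O(\eps)$ by Chebyshev's inequality.

Suppose instead that $|R-1|<1/2$ on $U$. The set $U$ contains the vertical ray above each of its points, and $\theta\to0$ along that ray. Hence $|\theta|<\pi/6$ on $U$, and $\im R$ lies between $\theta/4$ and $2\theta$. Choose a compact $U_0\subset U$ with $\int_{U_0}\phi^2=1/2$, and let
\[
\bS=\int_{U_0}\phi(z)\frac{\im\bZ_x(z)}{\im z}\,dA .
\]
Lemma~\ref{lem:gff} gives $\E_x\bS^2=O(\eps)$. Under $P_y$, write
\[
\im\bZ_x=\im R+\im R\cdot\re(\bZ_y-1)+\re R\cdot\im\bZ_y .
\]
By~\eqref{eq:theta}, the first term contributes a constant in $[1/8,1]$ to $\bS$. The second contributes $O(\sqrt\eps)$ in $L^2$ by the pointwise variance bound, and so does the third by Lemma~\ref{lem:gff}. Comparing $\bS$ with $1/16$ thus errs with probability $O(\eps)$.

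For small $\eps$ we conclude that $\E\win(\boldsymbol n)\ge0.9$. This forces $\Pr[\boldsymbol n\ge n^*]\ge0.7$, and Markov's inequality gives $n^*\le2n$.
\end{proof}

\section{Inserting complex eigenvalues}\label{sec:insert}

For the rest of the paper, $n$ is sufficiently large and $K=\lceil100\log_2n\rceil$. All lists have at most $n^{12}$ entries, each of modulus at most $n^2$, and all centers $c$ are nonnegative reals.

\begin{theorem}[Insertion]\label{thm:insert}
Let $w$ be a nonnegative list in $B(c,r)$ with $p_1(w)\ge K^{20}r^2>0$. Then $\|P_{z\cup w}\|\le2$ for all $m\le10K$ and $z\in B(c,r)^m$.
\end{theorem}

\begin{proof}
Delete the zeros of $w$, let $d$ be its length, and put $\tau=p_1(w)$. Fix $T$ with $|T|\le1$. We first bound $F_T(z\cup w)$ crudely on a much larger polydisc, and then interpolate with real $z$.

\emph{Step 1: moments of the determinant.}
For a scalar $z$, let $b_i=w_i/|z-w_i|^2$. The dual Cauchy identity and~\eqref{eq:wick} give
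\[
\E|\det(I-\bG B_z)|^{2m}=\sum_\mu H_\mu\, s_\mu(1^m)^2\,s_{\mu'}(b),
\]
where $\mu$ has at most $m$ rows and $d$ columns, and $\mu'$ is its transpose. We have
\[
H_\mu s_\mu(1^m)=\prod_{a\le m}\frac{(\mu_a+m-a)!}{(m-a)!}\le(d+m)^{m^2}\prod_a\mu_a! .
\]
Also $s_\mu(1^m)\le(d+m)^{m^2}$ and $s_{\mu'}(b)\le\prod_ae_{\mu_a}(b)$. The sum is therefore at most $n^{O(m^2)}(\sum_{k\le d}k!e_k(b))^m$. By Stirling's formula,
\[
k!e_k(b)\le k!\,k^{-k}\prod_i(1+kb_i)\le e(k+1)\,e^{-k}\prod_i(1+kb_i).
\]
Now $|z-w_i|^2+kw_i=|z|^2+w_i^2-w_iv$ with $v=2\re z-k$. We conclude that
\begin{equation}\label{eq:psi}
\big(\E|e^z\det(z-\bM)|^{2m}\big)^{1/m}\le n^{O(m)}\Psi(|z|),\qquad
\Psi(s):=\max_{v\le2s}\ e^v\prod_i(s^2+w_i^2-w_iv).
\end{equation}

\emph{Step 2: the curve on which this is nearly sharp.}
Let $\Omega=\{z\in\C:\sum_iw_i/|z-w_i|^2>1\}$. Then $B(c,\sqrt\tau/2)\subset\Omega\subset B(c,\sqrt\tau+r)$. Since $c\le\tau+r$, every point of $\overline\Omega$ has modulus at most $S:=\tau+2\sqrt\tau$. Note that $S\le n^{15}$ and $S\le n^{8}\sqrt\tau$.

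The function maximized in~\eqref{eq:psi} is log-concave in $v$. For $s=|z|$, its logarithmic derivative at $v=2\re z$ is $1-\sum_iw_i/|z-w_i|^2$. Therefore
\[
\Psi(|z|)=|e^zD_w(z)|^2\qquad\text{for }z\in\partial\Omega .
\]
Put $\delta=n^{-15}$. Replacing $v$ by $v/(1+\delta)^2$ shows that $\Psi((1+\delta)s)\le(1+\delta)^{2d}e^{8\delta s}\Psi(s)=O(\Psi(s))$ for $s\le S$.

\emph{Step 3: a crude bound.}
Let $z\in(\partial\Omega)^m$, and let $|u_a|=(1+\delta)|z_a|$ for each $a$. By~\eqref{eq:unbiased}, Lemma~\ref{lem:gauss}, H\"older's inequality and the first two steps,
\[
(\E_w|\bY(u)|^2)^{1/2}\le X:=(4S)^{\binom m2}n^{O(m^2)}\prod_a|e^{z_a}D_w(z_a)| .
\]
Cauchy's estimate gives $|z^k|\,\E_w|\bY_k|\le(1+\delta)^{-(k_1+\dots+k_m)}X$. Summing over $k$ in~\eqref{eq:insert} yields
\[
|V(z)F_T(z\cup w)|\le(4S)^{\binom m2}n^{O(m^2)} .
\]
By the maximum principle in each variable, this also holds on $\Omega^m$. On the torus $|z_a-c|=\sqrt\tau(\frac14+\frac a{4m})$ we have $|V(z)|\ge(\sqrt\tau/4m)^{\binom m2}$. Applying the maximum principle again,
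\[
|F_T(z\cup w)|\le n^{O(m^2)}=e^{O(K^3)}\qquad\text{on }B(c,\sqrt\tau/4)^m .
\]

\emph{Step 4: interpolation.}
If all $z_a$ are nonnegative, then $|F_T(z\cup w)|\le1$. Slit the disc $B(c,\sqrt\tau/4)$ along the radius to the right of $c$. From a point of $B(c,r)$, the harmonic measure of the outer circle is $O((r/\sqrt\tau)^{1/2})=O(K^{-5})$.
By the two-constants theorem, letting one more variable range over $B(c,r)$ instead of the slit raises the bound on $\log|F_T|$ by $O(K^{-5}\cdot K^3)$. After $m$ steps the bound is $O(1/K)$.
\end{proof}

Write $u\equiv v$ if the two lists have equal length and equal $p_1,\dots,p_K$. More generally, two signed measures are equivalent if they integrate all polynomials of degree at most $K$ equally, and a list is identified with its counting measure.

\begin{corollary}[Low-degree approximation]\label{cor:low}
In the setting of Theorem~\ref{thm:insert}, let $|T|\le1$. There is a polynomial $Q$ in $p_1(z-c),\dots,p_K(z-c)$, of weighted degree at most $K$, with $|F_T(z\cup w)-Q|\le2^{1-K}$ on $B(c,r/2)^m$. In particular, if $z\equiv z'$ lie in this polydisc, then $\|P_{z\cup w}-P_{z'\cup w}\|\le2^{2-K}$.
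\end{corollary}
\begin{proof}
Take the Taylor polynomial at $(c,\dots,c)$, which is symmetric. The homogeneous part of degree $k$ is at most $2\cdot2^{-k}$ on the smaller polydisc.
\end{proof}

\section{Local moment matching}\label{sec:local}

\begin{definition}[Heavy lists]
A nonnegative list $w$ in $B(c,r)$ is \emph{$(c,r)$-heavy} if $p_1(w)\ge K^{30}r^2+K^4(c+r)$.
\end{definition}

After losing $O(K^3)(c+r)$ of its sum, such a list still satisfies the hypothesis of Theorem~\ref{thm:insert} with radius $K^5r$. We always use Corollary~\ref{cor:low} with this radius.

\subsection{Equal moments}

\begin{lemma}[Equal moments are indistinguishable]\label{lem:match}
Let $u\equiv v$ be lists in $B(c,K^2r)$, each with at most $3K$ entries outside $[0,\infty)$. Suppose that $u$ contains all but $K$ entries of a $(c,r)$-heavy list. Then $\|P_u-P_v\|\le n^{-80}$.
\end{lemma}
\begin{proof}
Put $r'=K^2r$. Write $u=u'\cup\zeta$ and $v=v'\cup\zeta'$, where $\zeta,\zeta'$ have length $3K$ and $u',v'$ are nonnegative. Lemma~\ref{lem:steinitz} gives lists $w_t$ leading from $u'$ to $v'$ with
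\[
|p_k(w_t-c)-p_k(u'-c)|\le10K(r')^k\qquad(k\le K).
\]
By Lemma~\ref{lem:realize}, padding with copies of $c$, there are $\zeta_t\in B(c,26Kr')^{3K}$ with $w_t\cup\zeta_t\equiv u$. At the two ends we use $\zeta$ and $\zeta'$.

Two consecutive lists $w_t\cup\zeta_t$ share all but one entry of $w_t$, and the shared part has sum at least $K^{30}r^2$. Their other $3K+1$ entries are equivalent. By Corollary~\ref{cor:low}, each of the at most $n^{12}$ steps costs at most $2^{2-K}$.
\end{proof}

\subsection{Nearly equal moments in a heavy bucket}
Let $w$ be $(c,r)$-heavy, and let $|\sigma_k|\le\eps r^k$ for $k\le K$, where $\eps\le1$. By Lemma~\ref{lem:realize}, we can replace $K$ entries of $w$ by points of $B(c,K^2r)$ so that $p_k(w-c)$ increases by $\sigma_k$ for every $k\le K$. Call the result $w^\sigma$.

View $\sigma$ as the linear functional on polynomials of degree below $K$ with $\sigma(k(t-c)^{k-1})=\sigma_k$. Sample indices $\bi_1,\dots,\bi_K$ without replacement, with probabilities proportional to $w_i$. Set $\bb_a=\sigma\big(\prod_{j<a}(t-w_{\bi_j})\big)$.

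\begin{lemma}[Cycle expansion]\label{lem:expand}
There is a function $g$ with $\E_wg=0$ and $\E_w|g|^2\le(\eps/K)^2$ such that $\|P_{w^\sigma}-(1+g)P_w\|=O(2^{-K})$. Moreover, for $|T|\le1$,
\[
F_T(w^\sigma)-F_T(w)=\sum_{a\le K}\E\big[\bb_a\,\partial_{(\bi_1\cdots\,\bi_a)}F_T\big]+O(\eps^2+2^{-K}).
\]
\end{lemma}
\begin{proof}
Let $|T|\le1$. Fix the sampled indices, and call their set $S$. Let $Q$ be the polynomial from Corollary~\ref{cor:low} for the map $z\mapsto F_T(z\cup w_{[d]\setminus S})$ on $\C^K$. Let $p^0$ be the vector of power sums of $w_S-c$.
Realizing $p^0+\sigma$ on $S$ gives a list that is equivalent to $w^\sigma$ and differs from it in at most $2K$ entries. Corollary~\ref{cor:low} then gives
\[
F_T(w^\sigma)-F_T(w)=Q(p^0+\sigma)-Q(p^0)+O(2^{-K})=\sum_{q\ge1}\frac{\nabla_\sigma^qQ(p^0)}{q!}+O(2^{-K}).
\]
Here, for a functional $\Lambda$, we write $\nabla_\Lambda=\sum_k\Lambda(k(t-c)^{k-1})\,\partial/\partial p_k$.

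\emph{Expansion in divided differences.}
For $A\subseteq S$, let $[A]$ be the divided difference functional at the nodes $w_i$, $i\in A$. It kills polynomials of degree below $|A|-1$, so $\nabla_{[A]}$ lowers the weighted degree by at least $|A|$.
Newton's interpolation formula says that $\sigma=\sum_{a\le K}\bb_a[\{\bi_1,\dots,\bi_a\}]$. After one derivative uses $a$ indices, the weighted degree is at most $K-a$. The remaining $K-a$ indices therefore suffice to expand the next derivative in the same way. Iterating,
\[
\nabla_\sigma^qQ(p^0)=\sum_{a_1+\dots+a_q\le K}\bb_{a_1,\dots,a_q}\,\nabla_{[A_1]}\cdots\nabla_{[A_q]}Q(p^0).
\]
The sets $A_1,A_2,\dots$ are consecutive segments of $\bi_1,\dots,\bi_K$ of lengths $a_1,a_2,\dots\ge1$. Each coefficient is a product of $q$ factors, the $j$-th of which is $\sigma$ applied to $a_j-1$ terms of the form $t-w_i$ multiplied together. Thus $|\bb_{a_1,\dots,a_q}|\le\eps^q(2r)^a$, where $a=\sum_ja_j$.

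\emph{Divided differences are derivatives along cycles.}
Add to $W$ a directed cycle on $A$ whose weights have product $s$. This multiplies the characteristic polynomial by $1-s/\prod_{i\in A}(z-w_i)$. By the residue theorem, it changes $\tr f(W)$ by $s\,[A](f')+O(s^2)$ for each polynomial $f$. The changes from disjoint cycles add.
Hence $\nabla_{[A_1]}\cdots\nabla_{[A_q]}Q(p^0)=\partial_\pi Q$, where $\pi$ is the product of the cycles running through the segments.

Giving the cycle entries modulus $10r$ keeps the eigenvalues in $B(c,11r)$. So Cauchy's estimate gives $|\partial_\pi Q-\partial_\pi F_T|\le2^{1-K}(10r)^{-a}$. These errors sum to $O(2^{-K})$. Averaging over the indices,
\begin{equation}\label{eq:cycles}
F_T(w^\sigma)-F_T(w)=\sum_{q\ge1}\frac1{q!}\sum_{a_1+\dots+a_q\le K}\E\big[\bb_{a_1,\dots,a_q}\,\partial_{\boldsymbol\pi}F_T\big]+O(2^{-K}).
\end{equation}

\emph{The gain from averaging.}
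A given initial sequence of $a$ indices, with underlying set $A$, has probability at most $w^A(2/p_1(w))^a$. For fixed $a_1,\dots,a_q$, at most $a!$ sequences give the same $\pi$. By~\eqref{eq:bessel},
\begin{equation}\label{eq:gain}
\E|\partial_{\boldsymbol\pi}F_T|^2\le a!\,(2/p_1(w))^a\,\Var_wT .
\end{equation}
Since $a!\le K^a$ and $p_1(w)\ge K^{30}r^2$, the $q$-th term of~\eqref{eq:cycles} is at most $(\eps K^{-14})^q\sqrt{\Var_wT}$.
The whole sum is therefore a linear functional of $T$ bounded by $(\eps/K)\sqrt{\Var_wT}$, and $g$ is the function that represents it. The terms with $q\ge2$ total $O(\eps^2)$.
\end{proof}

\subsection{Nearly equal moments in a sparse bucket}

\begin{lemma}[Sparse buckets]\label{lem:sparse}
Let $u,v$ be real lists of length $m\le K^6$ in $B(c,r)$, where $r\le c/2$ and $r^2\le K^{-19}c$. Suppose that $|p_k(v-c)-p_k(u-c)|\le\eps r^k$ for all $k\le m$, where $0<\eps\le1$. Then $P_v=(1+g)P_u$ with $\E_ug=0$ and $\E_u|g|^2\le(2\eps/K)^2$.
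\end{lemma}
\begin{proof}
For complex $s$, let $\zeta_s$ be the list of length $m$ whose first $m$ power sums are $(1-s)$ times those of $u$ plus $s$ times those of $v$. Then $F_T(\zeta_s)$ is holomorphic in $s$. For $|s|\le K/\eps$, Lemma~\ref{lem:realize} places $\zeta_s$ in $B(c,4K^6r)$.
Thus $\mathrm{diag}(\zeta_s)=\mathrm{diag}(u)+J\sqrt{\mathrm{diag}(u)}$ with $\|J\|_F^2\le50K^{18}r^2/c\le1$.

Every entire $f$ satisfies $|f(J)|^2\le e^{\|J\|_F^2}\E|f(\bG)|^2$, by Cauchy--Schwarz on its Taylor series. Lemma~\ref{lem:gauss} then gives $|F_T(\zeta_s)-F_T(u)|\le2\sqrt{\Var_uT}$. By the Schwarz lemma, the bound at $s=1$ improves by the factor $\eps/K$. The claim follows by duality.
\end{proof}

\section{Bucketing and the lower bound}\label{sec:lower}

\begin{proposition}\label{prop:lower}
If $\alpha,\beta$ satisfy $\mathcal E(K^{100}n)\le1$, then $\|P_{n\alpha}-P_{n\beta}\|=O(1/K)$.
\end{proposition}

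By~\eqref{eq:poisson} and Poisson concentration, the conclusion implies $n^*>n/2$. For large $N$, the hypothesis holds for some $n=\Theta(N/\log^{100}N)$. So the proposition proves the lower bound in Theorem~\ref{thm:main}.

\subsection{Preprocessing}
Apply Lemma~\ref{lem:merge} to $n\alpha$ and $n\beta$. Append $\lceil n^{10}/K\rceil$ entries equal to $n^{-10}$ to both lists, and pad with zeros to a common length. Call the results $x$ and $y$. The appended entries have sum $O(1/K)$, so each distribution changes by $O(1/K)$.

Let $\nu,\xi,\phi,h,\theta$ refer to $x,y$, as in Section~\ref{sec:upper}. We claim that
\begin{equation}\label{eq:energy}
\int_{\{h<K^{90}\}}\phi^2\,dA\le2 .
\end{equation}
Indeed, the appended entries force $|z|\ge1/n$ on this set. There the noise of $n\alpha,n\beta$ is at most $2h<K^{100}$.
Moreover $\int_0^t|z-s|^{-2}ds=t/|z|^2+O(t^2/|z|^3)$ for $t\le|z|/2$. So merging changes the signal by $O(n^{-9}/|z|^3)$, which is negligible in $L^2(|z|\ge1/n)$. Appending common entries does not change the signal.

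\subsection{The buckets}
Put $L=K^{40}$. For each atom $t$ of $\nu$, let $r(t)$ be the largest $r$ with $\nu(B(t,r))\ge Lr^2$.
We have $r(t)\ge K^{-31}$. For $t\le K^{-21}$ this is due to the appended entries, and otherwise it follows from $r(t)\ge\sqrt{t/L}$.

Go through the atoms in decreasing order of $r(t)$. Keep an atom if it is farther than $10r(c)$ from every atom $c$ kept so far. This gives centers $c_1<\dots<c_m$ and radii $r_j=r(c_j)$ with the following properties.
\begin{itemize}
\item[$\circ$] $\nu(B(c_j,r_j))=Lr_j^2$, and $\nu(B(c_j,s))\le Ls^2$ for all $s\ge r_j$.
\item[$\circ$] $|c_i-c_j|>10\max(r_i,r_j)$ for $i\neq j$, and every atom lies in some $B(c_j,10r_j)$.
\end{itemize}
In particular, an atom between two consecutive centers is covered by one of those two. Since $n^{-10}$ is an atom, $c_1<11r_1$.

Put $R_j=40r_j$. Bucket $j$ is \emph{dense} if $Lr_j^2\ge K^5(c_j+r_j)$, and \emph{sparse} otherwise.
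In a sparse bucket, $Lr_j\ge K^9$ forces $c_j\ge K^3r_j$. Hence $R_j\le c_j/2$ and $R_j^2\le K^{-19}c_j$, and $B(c_j,R_j)$ contains $O(K^5)\le K^6$ entries of $x\cup y$.

\subsection{From energy to local moments}
Let $\delta(t)$ be a regularized distance from $t\in\mathbb R$ to the points $c_j+ir_j$~\cite[Chapter VI, Theorem 2]{Ste70}. It is smooth and within constant factors of the true distance, with $|\delta'|=O(1)$ and $|\delta''|=O(1/\delta)$.
Note that $\delta=O(r_j)$ on $B(c_j,R_j)\cap\mathbb R$. Also $\nu(B(t,s))=O(Ls^2)$ for $s\ge\delta(t)$.

Set $\eta(t)=\delta(t)/K^{20}$. Summing over dyadic annuli gives $h(t+i\eta)=O(LK^{40}+LK)<K^{90}$ for all $\eta\ge\eta(t)$. So~\eqref{eq:energy} implies
\[
\int\Theta(t)^2\,dt\le2,\qquad\text{where}\quad\Theta(t)^2=\int_{\eta(t)}^{2\eta(t)}\phi(t+i\eta)^2\,d\eta .
\]
The next proof is a version of the almost analytic extension method~\cite{HS89}.

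\begin{lemma}[Smooth test functions]\label{lem:smooth}
Let $f$ be smooth and supported on an interval $I\subseteq B(c_j,R_j)$. Suppose that $|f^{(k)}(t)|\le\eta(t)^{-k}$ for $0\le k\le2K+2$. Then
\[
\Big|\int f\xi\,dt\Big|\le O(r_j)\big(K^{-10}\|\Theta\|_{L^2(I)}+n^{-50}\big).
\]
\end{lemma}
\begin{proof}
Fix a smooth $b$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Define
\[
\psi(t+i\eta)=b\Big(\frac{\eta}{\eta(t)}\Big)\sum_{k=0}^K(-1)^kf^{(2k)}(t)\frac{\eta^{2k+1}}{(2k+1)!}.
\]
On the real axis, $\psi=0$ and $\partial_\eta\psi=f$. The function $\theta$ is $\pi$ times the Poisson integral of $\xi$, so $|\theta|\le\pi n^{12}$. Green's identity gives
\[
\pi\int f\xi\,dt=-\int_\HH\theta\,\nabla^2\psi\,dA .
\]
For $\eta\le\eta(t)$, the Laplacian telescopes, and $|\nabla^2\psi|\le1/((2K+1)!\,\eta(t))$. This region contributes $O(r_jn^{-50})$.
For $\eta(t)\le\eta\le2\eta(t)$, we have $|\nabla^2\psi|=O(1/\eta(t))$ and $|\theta|\le2\eta(t)|\phi|$. This region contributes $O(\int_I\sqrt{\eta(t)}\,\Theta(t)\,dt)$. Cauchy--Schwarz finishes the proof.
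\end{proof}

On any interval $J$ there is a smooth monotone step from $1$ to $0$ whose $k$-th derivative is at most $(O(K)/|J|)^k$ for $k\le3K$. To build one, convolve a sharp step with $3K$ uniform densities and a mollifier.

As a first application, let bucket $j$ be dense. Use such steps to build $0\le f\le1$ that equals $1$ on $B(c_j,r_j)$ and is supported in $B(c_j,2r_j)$. Lemma~\ref{lem:smooth}, applied to a multiple of $(tf)'$, gives
\[
\Big|\sum_iy_if(y_i)-\sum_ix_if(x_i)\Big|=\Big|\int(tf)'\xi\,dt\Big|\le c_j+r_j .
\]
The two sums add up to at least $Lr_j^2$. So the entries of $x$ in $B(c_j,2r_j)$ have sum at least $Lr_j^2/3$, and \emph{they form a $(c_j,R_j)$-heavy list}.

\subsection{Cutting between buckets}
We give each bucket a left cut $J_j^-$ and a right cut $J_j^+$, which are open intervals.

Suppose that $c_{j+1}-c_j\le30\max(r_j,r_{j+1})$. Let $(c,r)$ be the center and radius of the bucket with the smaller radius. The two buckets share one cut, consisting of the points between the centers at distance between $3r$ and $4r$ from $c$.
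Every remaining cut of a bucket $(c,r)$ consists of the points on the relevant side at distance between $11r$ and $12r$ from $c$. These remaining cuts contain no entries. Neither does the space between two buckets that do not share a cut. Note that $J_1^-\subset(-\infty,0)$.

Call a cut \emph{crowded} if its middle third contains at least $K^7$ entries of $x\cup y$. Otherwise, shrink it to a subinterval of length $r/(4K^7)$ with no entries, and call it \emph{empty}. Both cuts of a sparse bucket are empty.

For each cut $J$, choose a step $\chi_J$ across $J$ as above. If $J$ is crowded, use two half-steps, so that $\chi_J=1/2$ on the middle third. Let $\mu_x,\mu_y$ be the counting measures of $x,y$, and define the signed measure
\[
\mu_J=\big((1-\chi_J)\mu_x+\chi_J\mu_y\big)\big|_J-\chi_J'\,\xi\,dt .
\]

\begin{lemma}[Rounding a cut]\label{lem:cut}
If $J$ is empty, then $\mu_J=0$. If $J$ is crowded, there is a list $Z_J\equiv\mu_J$ that has $K$ entries within distance $O(Kr)$ of $J$ and all its other entries in $J$.
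\end{lemma}
\begin{proof}
On an empty cut, $\xi$ is a constant integer. Lemma~\ref{lem:smooth} gives $|\xi|=|\int\chi_J'\xi|=O(K^8K^{-10})<1$. So $\xi=0$ there.

Let $J=(a,a+r)$ be crowded. On $J$, the measure $\mu_J$ is minus the derivative of $\#\{i:x_i>t\}+\chi_J(t)\xi(t)$. Its total mass is therefore an integer $q$. Lemma~\ref{lem:smooth} gives
\[
\Big|\int\chi_J'(t)\,\xi(t)\,(t-a)^k\,dt\Big|\le r^k\qquad(0\le k\le K).
\]
So the first term of $\mu_J$, a positive measure of mass at least $K^7/2$, has mass within $1$ of $q$. Taking its quantiles gives $q$ points of $J$ whose counting function is within $2$ of its distribution function.
The $k$-th moment of these points about $a$ is within $3r^k$ of that of $\mu_J$. Lemma~\ref{lem:realize} removes this discrepancy by replacing $K$ of the points.
\end{proof}

For an empty cut, let $Z_J$ be the empty list. Write $Z_j=Z_{J_j^+}$, and let $Z_0$ be empty. Then $Z_{J_j^-}=Z_{j-1}$, and $Z_m$ is empty.

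\subsection{Proof of Proposition~\ref{prop:lower}}
Let $C_j$ be the closed interval between the two cuts of bucket $j$, and let $I_j=J_j^-\cup C_j\cup J_j^+\subset B(c_j,R_j)$. Every point lies in at most two of the $I_j$.
Let $x^j$ consist of the entries of $x$ in $C_j\cup J_j^+$, and let $y^j$ consist of the entries of $y$ in $J_j^-\cup C_j$. These lists partition $x$ and $y$. If bucket $j$ is dense, then $x^j$ is $(c_j,R_j)$-heavy.

Put $\chi_j=\chi_{J_j^+}-\chi_{J_j^-}$. Checking each of the three parts of $I_j$, we find
\begin{equation}\label{eq:flux}
(\mu_{y^j}+\mu_{J_j^+})-(\mu_{J_j^-}+\mu_{x^j})=-d(\chi_j\xi).
\end{equation}
The right side has total mass zero, and its $k$-th moment about $c_j$ is $\sigma_{j,k}=\int k(t-c_j)^{k-1}\chi_j\xi\,dt$. Apply Lemma~\ref{lem:smooth} to $\chi_j(t)((t-c_j)/R_j)^{k-1}$. For all $k\le K^6$, it gives
\[
|\sigma_{j,k}|\le\eps_jR_j^k,\qquad\text{where}\quad\eps_j=\tfrac12\|\Theta\|_{L^2(I_j)}+n^{-40}\le1 .
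\]
Note that $\sum_j\eps_j^2=O(1)$.

For a dense bucket, let $\widehat x^j=(x^j)^{\sigma_j}$ as in Lemma~\ref{lem:expand}. For a sparse bucket, let $\widehat x^j=y^j$. In both cases, \eqref{eq:flux} and Lemma~\ref{lem:cut} give
\begin{equation}\label{eq:move}
Z_{j-1}\cup\widehat x^j\equiv y^j\cup Z_j .
\end{equation}
For a sparse bucket the two sides are identical.

\emph{Correcting all buckets at once.}
By Lemmas~\ref{lem:expand} and~\ref{lem:sparse}, $P_{\widehat x^j}$ is within $O(2^{-K})$ of $(1+g_j)P_{x^j}$. Here $g_j$ has mean zero and second moment $v_j\le(2\eps_j/K)^2$.
Convolution is the image of the product measure under a Markov kernel, and the $g_j$ are independent under the product. With $\widehat x=\bigcup_j\widehat x^j$, we get
\[
\|P_{\widehat x}-P_x\|\le\Big(\prod_j(1+v_j)-1\Big)^{1/2}+O(m2^{-K})=O(1/K).
\]
The same estimates show that $\prod_{j\in A}\|P_{\widehat x^j}\|\le2$ for every set $A$ of buckets.

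\emph{Sweeping from left to right.}
Let $u_j=y^1\cup\dots\cup y^j\cup Z_j\cup\widehat x^{j+1}\cup\dots\cup\widehat x^m$, so that $u_0=\widehat x$ and $u_m=y$. By~\eqref{eq:conv},
\[
\|P_{u_j}-P_{u_{j-1}}\|\le2\,\big\|P_{y^j\cup Z_j}-P_{Z_{j-1}\cup\widehat x^j}\big\| .
\]
For a sparse bucket this is zero. For a dense bucket, the two lists in~\eqref{eq:move} lie in $B(c_j,K^2R_j)$, and each has at most $2K$ entries outside $[0,\infty)$. The left one contains all but $K$ entries of the heavy list $x^j$.
Lemma~\ref{lem:match} therefore bounds the step by $2n^{-80}$. Since $m\le2n^{12}$, we conclude that $\|P_x-P_y\|=O(1/K)$. \qed

\section{The sharp threshold}\label{sec:sharp}

We now prove Theorem~\ref{thm:sharp}. Constants in this section may depend on $\gamma$, and we may assume $\gamma\le1/4$.
Let $x=n\alpha$ and $y=n\beta$, with entries at most $r_0=n^{1/2-\gamma}$, and put $\sigma_k=p_k(y)-p_k(x)$. Lemma~\ref{lem:merge} lets us assume that both lists have length at most $n^{12}$, at a negligible cost in distance and in $\Delta$.

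Let $k_0=\lceil2/\gamma\rceil+1$. Since $|\sigma_k|\le nr_0^{k-1}$, the terms $k>k_0$ contribute $o(1)$ to $\Delta^2=\sum_k\sigma_k^2/(kn^k)$, and we drop them.
It suffices to prove the theorem for the Poissonized game. Indeed, $\win(n)$ lies, up to $o(1)$, between the values of the Poissonized games with means $n\pm n^{2/3}$. These satisfy the hypothesis with $\gamma/2$, and they change $\Delta$ by a factor $1+o(1)$.

\subsection{The statistic}
Let $p_k^\#(\lambda)$ be $|\lambda|(|\lambda|-1)\cdots(|\lambda|-k+1)$ times the normalized character of $\lambda$ at a $k$-cycle. This is the moment estimator of~\cite{OW15}, and Frobenius's formula gives $F_{p_k^\#}=p_k$. Define
\[
\bS=\sum_{k=2}^{k_0}\frac{\sigma_k}{kn^k}\big(p_k^\#-p_k(x)\big).
\]
Kerov's central limit theorem~\cite{IO02} suggests that $\bS$ is Gaussian. We will obtain this along the way.

\begin{lemma}[Simple cycles dominate]\label{lem:simple}
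Let $w$ have entries in $[0,r_0]$ and sum $(1+o(1))n$, and let $k\le k_0$. Put
\[
\bC_k=\sum_{\text{distinct }i_1,\dots,i_k}\ \prod_{a}\sqrt{w_{i_a}}\,\bG_{i_a,i_{a+1}},\qquad i_{k+1}=i_1 .
\]
Then $\E|\bC_k|^2=(1+o(1))kn^k$ and $\E|\tr\bM^k-p_k(w)-\bC_k|^2=o(n^k)$.
\end{lemma}
\begin{proof}
We have $\E|\bC_k|^2=k\cdot k!e_k(w)=(1+o(1))kn^k$.
Expand $\tr\bM^k$ into words in $W$ and $\bG\sqrt W$, and consider a word with $m\ge1$ random letters. By Wick's formula, its second moment is a sum over $m!$ pairings. Each pairing gives a product of $q\le m$ power sums of $w$, of positive integer degrees with total $2k-m$. This product is
\[
O(n^qr_0^{2k-m-q})=O\big(n^{k-(m-q)/2-\gamma(2k-m-q)}\big),
\]
which is $o(n^k)$ unless $q=m=k$. That case consists of the $k$ cyclic pairings, so $\Var\tr\bM^k=(1+o(1))kn^k$. Since $\bC_k$ is an orthogonal projection of $\tr\bM^k-p_k(w)$, the claim follows.
\end{proof}

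The $\bC_k$ are orthogonal, so Lemma~\ref{lem:gauss} gives $\Var_w\bS=(1+o(1))\Delta^2$ for all such $w$. Also $\E_x\bS=0$ and $\E_y\bS=\Delta^2$. If $\Delta\to\infty$, Chebyshev's inequality proves the theorem. By passing to subsequences, we may assume that $\Delta$ has a finite limit.

\subsection{The likelihood ratio}
Let $m=\lceil n^{\gamma/2}\rceil$. Lemma~\ref{lem:steinitz} gives nonnegative lists $x=w_0,w_1,\dots,w_m=y$, with entries at most $r_0$, such that
\[
p_k(w_s)=p_k(x)+(s/m)\sigma_k+O(Kr_0^k)\qquad(k\le K).
\]
In particular, $\E_{w_s}\bS=(s/m)\Delta^2+o(1)$. Each $w_s$ is $(0,r)$-heavy for $r=\sqrt n/K^{16}$.

Fix $s$ and write $w=w_s$. The increments $\sigma_k'=p_k(w_{s+1})-p_k(w)$ satisfy $|\sigma_k'|\le\eps r^k$ with $\eps=K^{O(1)}/m$. Here we use $|\sigma_k|=O(n^{k/2})$ for $k\le k_0$, and $|\sigma_k|\le r^k/n$ for $k>k_0$. By Lemma~\ref{lem:match}, $P_{w_{s+1}}$ is within $n^{-80}$ of $P_{w^{\sigma'}}$, so we can apply Lemma~\ref{lem:expand}.

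All entries of $w$ are at most $r_0$, so its coefficients are
\[
\bb_a=\frac{\sigma_a}{am}+O\big(Kr_0^a+\eps(r_0/r)(2r)^a\big).
\]
By~\eqref{eq:gain}, these errors contribute $o(1/m)$ in total, and so do the terms $a>k_0$. The remainder $O(\eps^2+2^{-K})$ is also $o(1/m)$.

For $k\le k_0$, a sequence of $k$ distinct indices with underlying set $A$ is sampled with probability $(1+o(1))w^An^{-k}$, uniformly. By~\eqref{eq:gain} and Lemmas~\ref{lem:gauss} and~\ref{lem:simple}, for $|T|\le1$,
\[
\E\,\partial_{(\bi_1\cdots\,\bi_k)}F_T=n^{-k}\,\E\big[F_T(\bM)\overline{\bC_k}\big]+o(n^{-k/2})=n^{-k}\Cov_w(T,p_k^\#)+o(n^{-k/2}).
\]
Therefore $F_T(w_{s+1})-F_T(w_s)=(\Cov_{w_s}(T,\bS)+o(1))/m$, uniformly in $s$ and $T$. Equivalently,
\[
\Big\|P_{w_{s+1}}-\Big(1+\frac{\bS-(s/m)\Delta^2}{m}\Big)P_{w_s}\Big\|=o(1/m).
\]
Fix $B$ and iterate this on the event $\{|\bS|\le B\}$. On that event, with $t=s/m$, the measure $P_{w_s}$ is within $o(1)$ of $e^{t\bS-t^2\Delta^2/2}P_x$.

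The second moment of $\bS$ is bounded under every $P_{w_s}$, so the event has probability $1-O(1/B^2)$ under each of them. Letting $B\to\infty$, every limit law of $\bS$ under $P_x$ has moment generating function $e^{t^2\Delta^2/2}$ for $t\in[0,1]$. It is therefore normal with mean zero and variance $\Delta^2$. Taking $t=1$,
\[
\|P_x-P_y\|=4\Phi(\Delta/2)-2+o(1).
\]
By~\eqref{eq:poisson}, this proves Theorem~\ref{thm:sharp}. \qed

\begin{proof}[Proof of Corollary~\ref{cor:conj}]
The entries are $O(n^{-1/2-1/(2k-2)})$, so Theorem~\ref{thm:sharp} applies. The $k$-th term of $\Delta^2$ tends to $\mu^2t^k/k$. For $j>k$, the $j$-th term is at most $O(1)^j\,d^{2-2j/k}$, and these terms sum to $o(1)$.
\end{proof}

\end{document}
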